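# On the Expressive Power of Team Logic and Dependence Logic over Uncountable Sets of Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether first-order team logic defines every hyperproperty of third-order arithmetic over uncountable sets of traces with finitely many propositions. The answer is independent of ZFC. It is positive under the continuum hypothesis and negative if $2^{\aleph_0}=2^{\aleph_1}$. For any regular values $\aleph_1<2^{\aleph_0}<2^{\aleph_1}$, both answers can be forced over $L$. We also compare dependence logic with existential third-order arithmetic. The two are equally expressive over uncountable $G_\delta$ sets of traces, and over all uncountable analytic sets if $2^{\aleph_0}<\aleph_\omega$. After adding $\beth_{\omega_1}$ Cohen reals, they differ already over uncountable $F_\sigma$ sets.

## 1 Introduction

Linear temporal logic (LTL) describes single executions of a system, and Kamp's theorem identifies its expressive power with that of first-order logic. Requirements such as noninterference concern the set of all executions, or traces. They are called hyperproperties [5]. One can specify them by quantifying over traces, as in HyperLTL [4], or by evaluating formulas directly on sets of traces, called teams, as in TeamLTL [14]. Classical logics also apply, once a team $T$ is viewed as a structure $\mathcal M_T$ with domain $T\times\mathbb N$ [6].

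The strongest of these logics are measured against third-order arithmetic. Lück showed that satisfiability and model checking for synchronous TeamLTL with Boolean negation are equivalent to its decision problem [16]. The same holds for second-order HyperLTL [7] and HyperQPTL$^+$ [18].

Kontinen and Sandström [13] made the comparison at the level of definability. They studied first-order team logic, equivalently second-order logic (SO), over the structures $\mathcal M_T$, and translated it into third-order arithmetic. For countable teams over finitely many propositions they found an exact match: SO defines the trace-order invariant properties of second-order arithmetic.

In this article we ask for the uncountable counterpart. *Over uncountable teams, does team logic define every hyperproperty of third-order arithmetic?* We ask the same of dependence logic, which lacks the Boolean negation, and existential third-order arithmetic. Neither question seems to have been considered before. It is familiar that the truth value of a second-order sentence can depend on set theory. Here set theory determines whether any defining sentence exists. The table summarizes the answers for uncountable teams.

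| Equality of expressive power | Provable in ZFC for | Independent of ZFC for |
|---|---|---|
| Team logic and third-order arithmetic | analytic teams | coanalytic teams; all teams |
| Dependence logic and existential third-order arithmetic | $G_\delta$ teams | $F_\sigma$ teams; Borel teams; analytic teams |

In Section 3 we show that the equality for team logic over all uncountable teams follows from the continuum hypothesis (CH) and implies $2^{\aleph_0}<2^{\aleph_1}$. In Section 4 we show that neither implication reverses. The main step is a model with a prescribed regular continuum above $\aleph_1$ in which every set of reals is $\Delta_1$-definable with parameters over $H(\aleph_2)$. The closest earlier result we know is Steprāns's model of $\neg$CH in which every set of reals is $\aleph_1$-Borel [20]. That model would also separate our statement from CH. However, by a theorem of Carlson (see [17]), its property requires the continuum to have cofinality $\omega_1$, which excludes every regular value above $\aleph_1$.

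Section 5 treats dependence logic. It builds on work about perfect sets in inner models, by Veličković and Woodin [22] and by Groszek and Slaman [8], and on Shelah's construction of Borel models [19]. We identify the borrowed tools where they occur.

## 2 Preliminaries

In this section we fix the logics and recall their relation to set theory. We work in ZFC, and all independence claims assume its consistency. Standard facts about forcing and descriptive set theory can be found in [10, 15].

Let $\mathrm{AP}=\{p_0,\dots,p_{m-1}\}$ be finite and non-empty. The set of all traces is $\Omega=(2^{\mathrm{AP}})^\omega$, with the product topology and the uniform product measure. A *team* is a non-empty set $T\subseteq\Omega$. The structure $\mathcal M_T$ has domain $T\times\mathbb N$ and the relations
$$(t,i)\le(t',j)\iff t=t'\text{ and }i\le j,\qquad P_k(t,j)\iff p_k\in t(j).$$
It may also carry the equal-level predicate $E$, which relates $(t,i)$ and $(t',j)$ when $i=j$.

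We need only two facts about team semantics. For sentences, dependence logic $\mathrm{FO}(=\!(\ldots))$ is equivalent to existential second-order logic (ESO), and team logic $\mathrm{FO}(=\!(\ldots),\sim)$ is equivalent to SO [21, 12]. We therefore work with ESO and SO.

Let $\mathcal N_T$ be the two-sorted structure $(T,\mathbb N;+,\times,\le,0,1,\mathrm{Bit})$, where $\mathrm{Bit}(t,j,k)$ means $p_k\in t(j)$.

**Lemma 1.** *SO defines the same classes of teams over $\mathcal M_T$, with or without $E$, as over $\mathcal N_T$. The same is true of ESO.*

As in [13], we identify a trace $t$ with the relation $\{(j,k)\mid p_k\in t(j)\}$, so a team is a third-order object. We write $\Delta^3_0$ for the formulas of third-order arithmetic. A formula is in $\Sigma^2_1$ if it consists of existential third-order quantifiers followed by a formula with only first- and second-order quantifiers.

**Definition 1.** A logic *captures* a set $\Gamma$ of arithmetic formulas over a class $\mathcal C$ of teams if for every $\varphi(\mathfrak a)\in\Gamma$ it has a sentence $\psi$ such that
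$$\mathcal M_T\models\psi\iff\mathbb N\models\varphi(T)\qquad\text{for all }T\in\mathcal C.$$

The opposite inclusions always hold, since relations on $\mathcal N_T$ can be represented by third-order objects. In this way SO translates into $\Delta^3_0$ and ESO into $\Sigma^2_1$ (see [13, Sect. 5]).

Let $\mathfrak c=2^{\aleph_0}$. We write $H(\nu^+)$ for the $\in$-structure of all sets whose transitive closure has size at most $\nu$. The next lemma is folklore.

**Lemma 2.** *There are computable translations in both directions*

1. *between SO-sentences $\psi$ and $\in$-formulas $\theta(x)$, such that $\mathcal M_T\models\psi\iff H(|T|^+)\models\theta(T)$ for all infinite teams $T$;*
2. *between $\Delta^3_0$-formulas $\varphi(\mathfrak a)$ and $\in$-formulas $\theta(x)$, such that $\mathbb N\models\varphi(T)\iff H(\mathfrak c^+)\models\theta(T)$ for all teams $T$.*

*Moreover, from an $\in$-sentence $\theta$ one can compute an SO-sentence of the empty vocabulary that holds in an infinite set of size $\nu$ exactly when $H(\nu^+)\models\theta$.*

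Both lemmas are proved in the Appendix.

## 3 SO Versus Third-Order Arithmetic

In this section we bound the size that teams must have for SO to capture $\Delta^3_0$. By Lemma 2, size $\mathfrak c$ suffices.

**Definition 2.** Let $\mathrm{cap}$ be the least infinite cardinal $\mu$ such that SO captures $\Delta^3_0$ over the teams of size at least $\mu$. Let $\ell$ be the least cardinal $\mu$ with $2^\mu>\mathfrak c$.

Our first question is whether $\mathrm{cap}=\aleph_1$. The lower bounds come from the undefinability of truth. Write $\mathrm{Th}(\nu)\subseteq\mathbb N$ for the second-order theory of a pure set of size $\nu$.

**Lemma 3.** *Let $\aleph_0\le\nu\le\mathfrak c$, and suppose that $\mathrm{Th}(\nu)$ is definable over $H(\mathfrak c^+)$ from the parameter $\nu$. Let $\mathcal C$ be a non-empty class of teams of size $\nu$ that is definable over $H(\nu^+)$ without parameters and is closed under prefixing all traces by a finite word. Then SO does not capture $\Delta^3_0$ over $\mathcal C$.*

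*Proof.* Say that $T$ has *index* $n$ if all its traces begin with $\emptyset^n\{p_0\}$. A team has at most one index, and every $n$ is the index of a team in $\mathcal C$.

Let $\delta(n,\nu)$ define $\mathrm{Th}(\nu)$ over $H(\mathfrak c^+)$. By Lemma 2(2), the property "$T$ has an index $n$, and $H(\mathfrak c^+)\models\delta(n,|T|)$" is definable in $\Delta^3_0$. Suppose that SO defines it over $\mathcal C$. Then Lemma 2(1) gives a formula $\theta$ with
$$n\in\mathrm{Th}(\nu)\iff H(\nu^+)\models\exists T\,(T\in\mathcal C\wedge T\text{ has index }n\wedge\theta(T)).$$
By the last part of Lemma 2, $H(\nu^+)$ now defines its own first-order theory without parameters. This contradicts Tarski's theorem. ∎

**Theorem 1.** *We have $\ell\le\mathrm{cap}\le\mathfrak c$. In particular, SO captures $\Delta^3_0$ over the uncountable teams if CH holds, and does not if $2^{\aleph_0}=2^{\aleph_1}$.*

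*Proof.* The upper bound was noted above. Let $\aleph_0\le\nu<\ell$. The set of all finitary relations on $\nu$ belongs to $H(\mathfrak c^+)$, so $\mathrm{Th}(\nu)$ is definable there from $\nu$. The class of all teams of size $\nu$ is definable over $H(\nu^+)$, in which $\nu$ is the largest cardinal. Lemma 3 gives $\mathrm{cap}>\nu$. ∎

**Corollary 1.** *SO captures $\Delta^3_0$ over the uncountable analytic teams. Whether it does so over the uncountable coanalytic teams is independent of ZFC.*

*Proof.* Uncountable analytic sets have size $\mathfrak c$, and under CH so do all uncountable teams.

For the negative answer, add $\aleph_2$ Cohen reals to $L$. Then $2^{\aleph_1}=\mathfrak c$, so $\mathrm{Th}(\aleph_1)$ is definable over $H(\mathfrak c^+)$. Since $\omega_1^L=\omega_1$, there is an uncountable coanalytic set without a perfect subset [10, Ch. 25]. It is a union of $\aleph_1$ Borel sets, all countable, and hence has size $\aleph_1$. Apply Lemma 3 to the class of coanalytic teams of size $\aleph_1$. ∎

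## 4 Definability When CH Fails

Theorem 1 leaves open the case $\aleph_1<2^{\aleph_0}<2^{\aleph_1}$. In this section we show that either of its bounds can be attained, with the same cardinal arithmetic. Fix regular cardinals $\aleph_1\le\mu<\kappa<\lambda$, and consider the condition
$$2^\nu=\kappa\ \text{ for }\aleph_0\le\nu<\mu,\qquad 2^\nu=\lambda\ \text{ for }\mu\le\nu<\lambda,\qquad 2^\nu=\nu^+\ \text{ for }\nu\ge\lambda.\tag{$*$}$$
It implies $\ell=\mu$ and $\mathfrak c=\kappa$.

**Theorem 2.** *Assume $V=L$, and let $\aleph_1\le\mu<\kappa<\lambda$ be regular. There are two cardinal-preserving forcing extensions satisfying $(*)$, one with $\mathrm{cap}=\mu$ and one with $\mathrm{cap}=\kappa$.*

The case $\mu=\aleph_1$ gives both answers to our question, for any regular values $\aleph_1<2^{\aleph_0}<2^{\aleph_1}$.

### 4.1 Making Every Set of Reals Definable

For the first model we give every set of reals a code of size $\mu$. We first arrange that names for sets of reals can be coded. Only then do we add the reals, by a forcing whose generic filter is definable, so that the names can be evaluated.

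Both steps use almost disjoint coding [11]. Let $\nu\in\{\omega,\mu\}$. Say that $f\in2^\nu$ *escapes* $a\subseteq2^{<\nu}$ if $\{\eta\mid f{\restriction}\eta\in a\}$ is bounded in $\nu$. For a family $\vec f=(f_i)_{i\in I}$ in $2^\nu$, the forcing $\mathbb A(\vec f)$ consists of the pairs $(s,F)$ with $s\subseteq2^{<\nu}$ and $F\subseteq I$, both of size less than $\nu$. We put $(s',F')\le(s,F)$ if $s'\supseteq s$, $F'\supseteq F$, and no member of $s'\setminus s$ is an initial segment of an $f_i$ with $i\in F$.

**Lemma 4.** *Let $\vec f\in W$, let $G$ be $\mathbb A(\vec f)$-generic over $W$, and let $a$ be the union of the first components of its conditions.*

1. *An element of $2^\nu\cap W$ escapes $a$ if and only if it is one of the $f_i$.*
2. *A condition $(s,F)$ is in $G$ if and only if $s\subseteq a$ and no member of $a\setminus s$ is an initial segment of an $f_i$ with $i\in F$.*

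The first step is a standard iteration of the kind used for generalized Martin's axioms [2].

**Lemma 5.** *Assume GCH. There is a ${<}\mu$-closed, $\mu^+$-c.c. forcing whose extension $V_1$ satisfies the last two clauses of $(*)$ and the following: whenever $X\subseteq B\subseteq2^\mu$ and $|B|\le\kappa$, there is $A\subseteq2^{<\mu}$ with $X=\{b\in B\mid b\text{ escapes }A\}$.*

The proofs of these two lemmas are in the Appendix. In the second step we repeat the coding uncountably often to eliminate reals that are coded by accident. This idea is due to Harrington [9].

**Theorem 3.** *Assume GCH, and let $\aleph_1\le\mu<\kappa<\lambda$ be regular. There are a cardinal-preserving extension satisfying $(*)$ and a $\Sigma_1$-formula $U$ such that, in the extension, every $Y\subseteq\mathcal P(\omega)$ has the form*
$$Y=\{y\subseteq\omega\mid H(\mu^+)\models U(y,z)\}\qquad\text{for some }z\in H(\mu^+).$$
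*In particular, every set of reals is $\Delta_1$ over $H(\mu^+)$ with parameters.*

*Proof.* We work in the model $V_1$ of Lemma 5, where $\kappa^{<\mu}=\kappa$ still holds.

*The forcing.* For $B\subseteq2^\mu$ consider the following two-step iteration. First add a Cohen real $c_b\in2^\omega$ for each $b\in B$. Then force with the finite support product of
$$\mathbb A_\xi=\mathbb A\big((c_b)_{b\in B,\ b(\xi)=1}\big),\qquad\xi<\mu.$$
Each $\mathbb A_\xi$ is $\sigma$-centred, so the iteration is c.c.c. The underlying set of $\mathbb A_\xi$ lies in $V_1$, since only its order depends on the Cohen reals. Hence the iteration has a dense subset $\mathbb P_B$ consisting of the pairs $(p,q)$ where

- $p$ is a finite partial function from $B\times\omega$ to $2$;
- $q$ assigns to finitely many $\xi<\mu$ a pair $(s,F)$ of finite sets, with $s\subseteq2^{<\omega}$ and $F\subseteq\{b\in B\mid b(\xi)=1\}$.

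Each condition mentions finitely many members of $B$. By a *real name* we mean a countable set $\sigma\subseteq\omega\times\mathbb P_B$. Its value under a generic filter $G$ is
$$\sigma[G]=\{n\mid(n,r)\in\sigma\text{ for some }r\in G\}.$$
By the c.c.c., every subset of $\omega$ in the extension is the value of a real name.

*The choice of $B$.* Call $b\in2^\mu$ *unbounded* if it takes the value $1$ unboundedly often. Fix an injection $e\colon\mu\times\mu\to\mu$ whose range has an unbounded complement. Say that $b$ *codes* $w$ if there is a function $g$ on $\mu$ with
$$g(0)=w\quad\text{and}\quad g(\zeta)=\{g(\eta)\mid b(e(\eta,\zeta))=1\}\ \text{ for all }\zeta<\mu.$$
Such a $g$ exists exactly when the relation $b(e(\eta,\zeta))=1$ is well-founded, and it is then unique. Coding is therefore absolute to forcing extensions. Every member of $H(\mu^+)$ has an unbounded code.

Choose a set $B$ of $\kappa$ unbounded sequences that contains a code of every pair $(r,\sigma)$ with $r\in\mathbb P_B$ and $\sigma$ a real name for $\mathbb P_B$. To obtain it, start with any $\kappa$ unbounded sequences and close off in $\omega_1$ steps, using $\kappa^{\aleph_0}=\kappa$.

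Let $G$ be $\mathbb P_B$-generic over $V_1$. The forcing is c.c.c., has size $\kappa$ and adds $\kappa$ reals, so counting nice names gives $(*)$ in $V_1[G]$.

*Recovering the Cohen reals.* Let $a_\xi\subseteq2^{<\omega}$ be the set added by $\mathbb A_\xi$. In $V_1[G]$ define $\pi\colon2^\omega\to2^\mu$ by
$$\pi(x)(\xi)=1\iff x\text{ escapes }a_\xi.$$
The $c_b$ are distinct, so Lemma 4(1) gives $\pi(c_b)=b$.

Let $x$ be any other real. By the c.c.c., $x$ lies in the extension generated by the Cohen reals and the factors $\mathbb A_\xi$ with $\xi$ in some countable set $S$. Every other factor is generic over that model. By Lemma 4(1), $\pi(x)(\xi)=0$ for $\xi\notin S$. We conclude that, for all $x\in2^\omega$ and $b\in2^\mu$ in $V_1[G]$,
$$\pi(x)=b\text{ and }b\text{ is unbounded}\iff b\in B\text{ and }x=c_b.\tag{1}$$

*Defining a set of reals.* Let $Y\subseteq\mathcal P(\omega)$ have the name $\dot Y$. In $V_1$, let $X$ be the set of those $b\in B$ that code a pair $(r,\sigma)$ of a condition and a real name with $r\Vdash\sigma[\dot G]\in\dot Y$. Take $A$ from Lemma 5. By the truth lemma and the choice of $B$,
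$$y\in Y\iff\text{some }b\in B\text{ escapes }A\text{ and codes a pair }(r,\sigma)\text{ with }r\in G\text{ and }y=\sigma[G].$$
We express the right-hand side by asserting that there are $x,b,g,r,\sigma,h$ such that:

- $x\in2^\omega$, and $b=\pi(x)$ is unbounded and escapes $A$;
- $g$ witnesses that $b$ codes $(r,\sigma)$;
- $h$ assigns to every sequence $b'$ mentioned in $r$ or in a condition of $\sigma$ a real with $\pi(h(b'))=b'$;
- $r\in G$ and $y=\sigma[G]$.

By (1), the first item says that $b\in B$ and $b$ escapes $A$, and the third forces $h(b')=c_{b'}$. Given these reals, the last item can be written without reference to $G$. Indeed, $(p,q)\in G$ exactly when $p$ agrees with the Cohen reals it mentions and each $q(\xi)$ passes the test of Lemma 4(2) for $a_\xi$.

All four items are then bounded formulas in the witnesses, $y$, and the parameter $z=(\mu,e,A,(a_\xi)_{\xi<\mu})$. The parameter and the witnesses belong to $H(\mu^+)$. This gives $U$. ∎

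*Proof of Theorem 2, first model.* Work in the model of Theorem 3, and let $|T|\ge\mu$. By Lévy absoluteness, $H(\mu^+)$ is a $\Sigma_1$-elementary substructure of $H(|T|^+)$. So, as $z$ ranges over $H(|T|^+)$, the sets $\{y\subseteq\omega\mid H(|T|^+)\models U(y,z)\}$ range over all subsets of $\mathcal P(\omega)$.

Let $\varphi(\mathfrak a)\in\Delta^3_0$. Using a pairing function, we may assume that its bound third-order variables range over subsets of $\mathcal P(\omega)$. Replace each such variable $\mathfrak b$ by a set variable $z_{\mathfrak b}$, each atom $\mathfrak b(y)$ by $U(y,z_{\mathfrak b})$, and each atom $\mathfrak a(t)$ by $t\in T$. The resulting $\in$-formula defines the same property over $H(|T|^+)$. Lemma 2(1) gives $\mathrm{cap}\le\mu$, and Theorem 1 gives equality. ∎

### 4.2 A Homogeneous Model

The second model is the usual product that forces $(*)$. Although $\mathcal P(\mu)$ is too large to belong to $H(\mathfrak c^+)$, its theory can be computed from a smaller forcing.

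*Proof of Theorem 2, second model.* For a set $I\in L$ put, in $L$,
$$\mathbb E_I=\mathrm{Fn}(\kappa,2,\omega)\times\mathrm{Fn}(I\times\mu,2,\mu).$$
Here $\mathrm{Fn}(X,2,\nu)$ consists of the partial functions from $X$ to $2$ of size less than $\nu$. The forcing $\mathbb E_\lambda$ is weakly homogeneous and $\mu^+$-c.c., preserves cardinals, and forces $(*)$ [15, Ch. VIII]. Work in its extension. By Theorem 1 and Lemma 3, it suffices to define $\mathrm{Th}(\nu)$ over $H(\kappa^+)$ from $\nu$ whenever $\mu\le\nu<\kappa$.

An *$n$-ary name* is a set $\sigma\subseteq\nu^n\times\mathbb E_I$ in $L$ of size at most $\nu$. By the chain condition, every $n$-ary relation on $\nu$ in an $\mathbb E_I$-extension is the value of such a name. Let $\mathfrak F_I$ be the many-sorted structure whose sorts are $\nu$, $\mathbb E_I$ and the $n$-ary names for each $n$. Its relations are the order of $\mathbb E_I$ and the relations $(\bar\alpha,r)\in\sigma$.

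The recursive clauses for forcing second-order statements about $\nu$ are first-order over $\mathfrak F_I$. For instance, $r\Vdash\sigma(\bar\alpha)$ says that every $r'\le r$ is compatible with some $u$ such that $(\bar\alpha,u)\in\sigma$. Relation quantifiers become quantifiers over names. By homogeneity there is therefore a computable map $\chi\mapsto\chi^*$ with
$$\chi\in\mathrm{Th}(\nu)\iff\mathfrak F_\lambda\models\chi^*.$$

In $L$, every element of $\mathfrak F_I$ belongs to a substructure $\mathfrak F_K$ with $K\subseteq I$ and $|K|\le\nu$. A bijection $K\to K'$ induces an isomorphism $\mathfrak F_K\to\mathfrak F_{K'}$. Since $\kappa,\lambda>\nu$, these isomorphisms form a back-and-forth system between $\mathfrak F_\kappa$ and $\mathfrak F_\lambda$. We may thus replace $\mathfrak F_\lambda$ by $\mathfrak F_\kappa$ above.

As $\kappa^\nu=\kappa$ in $L$, the structure $\mathfrak F_\kappa$ belongs to $L_{\kappa^+}=H(\kappa^+)^L$ and is definable there from $\mu,\nu,\kappa$. The class $L_{\kappa^+}$ is definable over $H(\kappa^+)$. So are $\kappa$, the largest cardinal, and $\mu$, the least cardinal without a power set. Since satisfaction in a set-sized structure is definable, $\mathrm{Th}(\nu)$ is definable from $\nu$. ∎

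## 5 Dependence Logic Versus Existential Third-Order Arithmetic

The failures found so far involve teams of size less than $\mathfrak c$. In this section we show that for dependence logic, independence occurs among Borel teams. An ESO-sentence can guess a list of reals indexed by the traces. The difficulty is to verify that no real is missing.

A relation $J\subseteq T\times\mathbb N$ *lists* the sets $J_t=\{n\mid(t,n)\in J\}$ for $t\in T$. We identify subsets of $\mathbb N$ with elements of $2^\omega$.

**Lemma 6.** *Let $\eta(J)$ be an ESO-formula and $\mathcal C$ a class of teams. Suppose that, for every $T\in\mathcal C$, some $J$ satisfies $\eta$ in $\mathcal N_T$, and every such $J$ lists all subsets of $\mathbb N$. Then ESO captures $\Sigma^2_1$ over $\mathcal C$.*

*Proof.* Given a $\Sigma^2_1$-formula, use a pairing function to make its second-order variables unary. Quantify $J$ existentially and assert $\eta(J)$. Replace each set variable $Y$ by a trace variable $t_Y$, and $n\in Y$ by $J(t_Y,n)$. Replace the existential third-order variables by existential relation variables on $T$, required to respect the equivalence $J_t=J_{t'}$. Finally, "$J_t$ codes a trace of $T$" is first-order. The result is equivalent to an ESO-sentence, and Lemma 1 applies. ∎

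The next lemma is a variant of the coding theorem of Groszek and Slaman [8]. A proof is included in the Appendix. Perfect sets are taken to be non-empty.

**Lemma 7.** *Let $P\subseteq\Omega$ be perfect, and let $g=(g_i)_{i\in\mathbb N}$ be a sequence of traces whose range includes a dense subset of $P$. Then every $x\in2^\omega$ is computable from $g$ and three members of $P$.*

**Theorem 4.**

1. *Dependence logic captures $\Sigma^2_1$ over the uncountable $G_\delta$ teams.*
2. *If $\mathfrak c<\aleph_\omega$, it captures $\Sigma^2_1$ over all teams that contain a perfect set, and hence over the uncountable analytic teams.*

*Proof.* In each case we construct $\eta$ as in Lemma 6.

(1) The formula $\eta$ asserts that there is a map $e\colon2^{<\omega}\to(2^{\mathrm{AP}})^{<\omega}$ such that $e(s0)$ and $e(s1)$ are always incomparable extensions of $e(s)$. This map induces a continuous injection $\hat e\colon2^\omega\to\Omega$. Put $D=\hat e^{-1}(T)$. The formula further says that $D$ is dense in $2^\omega$ and that $J$ lists the bitwise sum $x+y$ modulo $2$ for all $x,y\in D$. These requirements are first-order in $e$ and $J$, because membership of $t$ in the range of $\hat e$ and the bits of $\hat e^{-1}(t)$ are arithmetical in $e$ and $t$.

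An uncountable $G_\delta$ team contains the range of some $\hat e$ and has size $\mathfrak c$, so $\eta$ has a solution. Conversely, in any solution $D$ is a dense $G_\delta$ set. By the Baire category theorem, $D$ meets $z+D$ for every $z\in2^\omega$. Hence every $z$ is listed.

(2) Let $\mathfrak c=\aleph_n$. The formula $\eta$ asserts the existence of the following system of sets, indexed by tuples of traces and starting from $A_{()}=T$.

- If $\bar t$ has length less than $n$, then $A_{\bar t}$ carries a linear order $\le_{\bar t}$, and $A_{\bar t t}=\{u\in A_{\bar t}\mid u\le_{\bar t}t\}$ for each $t\in A_{\bar t}$.
- If $\bar t$ has length $n$, there is a surjection $g_{\bar t}\colon\mathbb N\to A_{\bar t}$.

It also says that $J$ lists every set computable from some $g_{\bar t}$ and three traces of $T$. As $n$ is fixed, finitely many relation variables describe the system, so $\eta$ is in ESO. If $|T|=\mathfrak c$, we obtain a solution by well-ordering each $A_{\bar t}$ in the order type of its cardinality and letting $J$ list every set.

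Now consider any solution. A linear order whose closed initial segments have size at most an infinite cardinal $\nu$ has size at most $\nu^+$, since any subset of size $\nu^+$ is cofinal. By downward induction, $|A_{\bar t}|\le\aleph_{n-k}$ when $\bar t$ has length $k$.

Let $P\subseteq T$ be perfect, and let $D$ be a countable dense subset of $P$. We choose $t_1,\dots,t_n$ so that, for every $k\le n$,
$$D\subseteq A_{t_1\dots t_k}\quad\text{and}\quad|A_{t_1\dots t_k}|=\aleph_{n-k}.$$
This holds for $k=0$ because $|T|=\mathfrak c$. Given it for $k<n$, enlarge $D$ to a subset of $A_{t_1\dots t_k}$ of size $\aleph_{n-k-1}$. If this subset were cofinal, then $A_{t_1\dots t_k}$ would be a union of $\aleph_{n-k-1}$ sets of size at most $\aleph_{n-k-1}$. So it has an upper bound, which we take as $t_{k+1}$.

Lemma 7 now applies to $P$ and $g_{t_1\dots t_n}$, and shows that $J$ lists every set. ∎

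The second formula uses one level of orders for each uncountable cardinal up to $\mathfrak c$. We next show that the hypothesis on $\mathfrak c$ cannot be dropped. The following lemma is a form of Shelah's results on models of size continuum [19]; see also [1]. A direct proof is in the Appendix.

**Lemma 8.** *Let $\kappa\ge\beth_{\omega_1}$. After adding $\kappa$ Cohen reals the following holds. If $|X|\ge\kappa$ and $d_n\colon X^{<\omega}\to\mathbb N$ for $n\in\mathbb N$, then there is a family $(a_s)_{s\in2^{<\omega}}$ in $X$, injective on each level, such that*
$$d_n(a_{t_1},\dots,a_{t_r})=d_n(a_{s_1},\dots,a_{s_r})$$
*whenever $s_1,\dots,s_r\in2^n$ are distinct and the words $t_i\supseteq s_i$ have a common length.*

**Theorem 5.** *Let $\kappa\ge\beth_{\omega_1}$. After adding $\kappa$ Cohen reals, every sentence of dependence logic that is true of the team $\Omega$ is also true of an uncountable $F_\sigma$ team of measure zero.*

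*Proof.* By Lemma 1, consider an ESO-sentence $\psi$ true in $\mathcal N_\Omega$. Skolemization gives an expansion $\mathfrak A$ of $\mathcal N_\Omega$, in a finite vocabulary, satisfying a universal sentence that implies $\psi$. We include a function $\mathrm{diff}(t,t')$ that returns a position at which $t$ and $t'$ differ whenever $t\ne t'$.

Enumerate the terms whose variables are all of the trace sort as $\tau_j(v_1,\dots,v_{r_j})$, allowing dummy variables so that $r_j\ge1$. Let $d_n(t_1,\dots,t_r)$ encode the following data for every $j\le n$ with $r_j=r$: the value $\tau_j(\bar t)$ if it is a number, and its first $n^2$ letters if it is a trace. Apply Lemma 8 with $X=\Omega$.

Take an ultrapower of $\mathfrak A$ by a non-principal ultrafilter on $\mathbb N$. For $\eta\in2^\omega$, let $x_\eta$ be the class of the sequence $(a_{\eta\restriction n})_n$. These elements are pairwise distinct. The substructure $\mathfrak B$ that they generate satisfies the universal sentence, and hence $\psi$.

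Every element of $\mathfrak B$ has the form $u=\tau_j(x_{\eta_1},\dots,x_{\eta_r})$ with distinct $\eta_i$. Let $n\ge j$ be large enough that the $\eta_i{\restriction}n$ are distinct. If $u$ has the number sort, Lemma 8 shows that it equals the standard number $\tau_j(a_{\eta_1\restriction n},\dots,a_{\eta_r\restriction n})$. So the number sort of $\mathfrak B$ is $\mathbb N$. If $u$ has the trace sort, the relation $\mathrm{Bit}$ assigns to it a trace $\hat u\in\Omega$, and
$$\hat u\text{ and }\tau_j(a_{\eta_1\restriction n},\dots,a_{\eta_r\restriction n})\text{ have the same first }n^2\text{ letters.}\tag{2}$$
Since $\mathrm{diff}$ takes standard values in $\mathfrak B$, the map $u\mapsto\hat u$ is injective. Let $T$ be its range. Then $\mathcal N_T$ is isomorphic to a reduct of $\mathfrak B$, so $T$ is uncountable and satisfies $\psi$.

Fix a term $\tau_j$ of the trace sort and distinct words $s_1,\dots,s_{r_j}$ of equal length. On the compact set of tuples with $\eta_i\supseteq s_i$, the map $\bar\eta\mapsto\hat u$ is continuous by (2), so its image is compact. For all large $n$, the image is covered by $2^{nr_j}$ cylinders of measure at most $2^{-n^2}$, so it is null. The team $T$ is the union of these countably many images. ∎

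**Corollary 2.** *Whether dependence logic captures $\Sigma^2_1$ over the uncountable $F_\sigma$ teams is independent of ZFC. So is whether it defines the single hyperproperty "every trace belongs to $T$" over these teams. The same holds with Borel or analytic teams in place of $F_\sigma$ teams.*

*Proof.* This hyperproperty is definable in arithmetic without third-order quantifiers. All the statements hold under CH by Theorem 4(2), and all fail in the model of Theorem 5. ∎

## 6 Conclusion and Future Work

We have compared team logic and dependence logic with third-order arithmetic over uncountable teams. For team logic, equality of expressive power lies strictly between CH and $2^{\aleph_0}<2^{\aleph_1}$. For dependence logic and $\Sigma^2_1$, it is provable over $G_\delta$ teams and independent over $F_\sigma$ teams. We leave the following questions open.

- Is $\ell<\mathrm{cap}<\mathfrak c$ consistent?
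- If SO captures $\Delta^3_0$ over the teams of size exactly $\aleph_1$, must it do so over all uncountable teams?
- Can the conclusion of Theorem 4(2) fail when $\mathfrak c=\aleph_{\omega+1}$? Over a model of GCH, Theorem 5 gives a failure with $\mathfrak c=\aleph_{\omega_1}$.

## Appendix

### Proofs

*Proof of Lemma 1.* The structure $\mathcal M_T$, including $E$, is first-order interpretable in $\mathcal N_T$ on pairs.

Conversely, in $\mathcal M_T$ we existentially quantify a minimal element $o$, whose chain serves as $\mathbb N$. We also quantify relations $+$ and $\times$ on this chain, and a map from $\mathcal M_T$ to the chain that sends minimal elements to $o$ and commutes with successor. First-order recursion equations determine these objects uniquely. With the minimal elements serving as $T$, they interpret $\mathcal N_T$. Both translations preserve ESO. ∎

*Proof of Lemma 2.* The translations into set theory are direct. The structure $\mathcal M_T$ is definable from $T$, and for infinite $T$ all relations on it belong to $H(|T|^+)$. Likewise, all third-order objects belong to $H(\mathfrak c^+)$.

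For the converse, let $M$ be an infinite set. A *picture* is a triple $(D,R,d)$, where $d\in D\subseteq M$ and $R$ is a well-founded extensional relation on $D$. Its *value* is the image of $d$ under the Mostowski collapse. The values are exactly the members of $H(|M|^+)$.

Being a picture is a second-order property. Two pictures have the same value exactly when the $R$-downward closures of their distinguished points are isomorphic as pointed structures. A value belongs to that of $(D,R,d)$ exactly when it equals the value of $(D,R,d')$ for some $d'\mathrel{R}d$. So $\in$-formulas translate computably into second-order formulas about pictures, in the empty vocabulary. This proves the last assertion.

For (1), let $M$ be the trace sort of $\mathcal N_T$. It remains to express that a picture has the value $T$. A picture has the value $j\in\mathbb N$ exactly when its value is an ordinal and the $R$-predecessors of $d$ are in bijection with $\{i\mid i<j\}$. Using the translations of equality and membership, we then express in turn that a picture has the value $(j,k)$, the value $t=\{(j,k)\mid\mathrm{Bit}(t,j,k)\}$, and the value $T$. Lemma 1 finishes the argument. For (2), argue in the same way with $M=\mathcal P(\mathbb N)$, whose relations are third-order objects. ∎

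*Proof of Lemma 4.* (1) For each $i$, the conditions $(s,F)$ with $i\in F$ are dense. Such a condition forces every initial segment of $f_i$ in $a$ to lie in $s$, so $f_i$ escapes $a$.

Suppose that $f\in W$ differs from every $f_i$, and let $(s,F)$ be a condition. Since $|F|<\nu$ and $\nu$ is regular, every sufficiently long initial segment of $f$ can be added to $s$. By genericity, $f$ does not escape $a$.

(2) Every member of $G$ passes the test, because $G$ is a filter. If $(s,F)$ passes the test and $(s',F')\in G$, then $(s\cup s',F\cup F')$ extends both. A condition compatible with every member of a generic filter belongs to it. ∎

*Proof of Lemma 5.* Iterate for $\lambda$ steps with supports of size less than $\mu$. At each step force with $\mathbb A(\vec f)$, for a function $\vec f\colon\kappa\to2^\mu$ given by bookkeeping. Componentwise unions are lower bounds of descending sequences of length less than $\mu$, so the iteration is ${<}\mu$-closed. Consequently every iterand has the same underlying set $[2^{<\mu}]^{<\mu}\times[\kappa]^{<\mu}$, which lies in the ground model and has size $\kappa$.

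Call a condition *explicit* if all its coordinates are check names. These conditions are dense. Given $p_0$, use closure to choose $p_{n+1}\le p_n$ such that $p_{n+1}{\restriction}\gamma$ decides $p_n(\gamma)$ for every $\gamma$ in the support of $p_n$. At each coordinate take the componentwise union of the decided values. Induction on $\gamma$ shows that the resulting explicit condition lies below every $p_n$.

There are $\lambda$ explicit conditions. Since $\mu^{<\mu}=\mu$, the $\Delta$-system lemma finds, among any $\mu^+$ of them, two whose first components agree on their common support. Their coordinatewise union extends both. So the iteration is $\mu^+$-c.c.

It follows that every function $\kappa\to2^\mu$ in the final model appears at an intermediate stage, and that there are at most $\lambda^\kappa=\lambda$ nice names for such functions. We arrange the bookkeeping so that each is used cofinally often. Given $\emptyset\ne X\subseteq B$ with $|B|\le\kappa$, take a stage at which $B$ has appeared and $\vec f$ enumerates $X$. Lemma 4(1) supplies $A$. For $X=\emptyset$, take $A=2^{<\mu}$.

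If every node of $2^{<\mu}$ is an initial segment of some $f_i$, then $\mathbb A(\vec f)$ is atomless, and by Lemma 4(2) it adds a new subset of $2^{<\mu}$. This happens cofinally often, so $2^\mu\ge\lambda$. Counting nice names gives the required upper bounds. ∎

*Proof of Lemma 7.* For a prefix $s$ of a member of $P$, let $i(s)$ be the least $i$ such that $g_i$ extends $s$. This function is computable from $g$ and does not decrease when $s$ is extended. Call $s$ *stable* if $g_{i(s)}\in P$. If $g_j\in P$, then every sufficiently long prefix $s$ of $g_j$ satisfies $g_{i(s)}=g_j$ and is stable.

A stable word $s$ can be extended to a stable word in two ways. It can *wait*, following $g_{i(s)}$ for any number of steps, which leaves $i(s)$ unchanged. Or it can *move*, following far enough some $g_j\in P$ that extends $s$ and differs from $g_{i(s)}$. Such a $g_j$ exists because $P$ is perfect and the $g_j$ in $P$ are dense. A move increases $i(s)$.

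Start with three copies of a stable word, numbered $0,1,2$. In round $2k$ let word $x(k)$ move, and in round $2k+1$ let word $2$ move. In each round the other two words wait until the lengths are equal. The limits $y_0,y_1,y_2$ belong to $P$.

For each $n$ from the starting length onwards, at most one $j$ satisfies $i(y_j{\restriction}(n+1))\ne i(y_j{\restriction}n)$. List these $j$ in order and delete immediate repetitions. The result is $x(0),2,x(1),2,\dots$, so $x$ is computable from $g,y_0,y_1,y_2$. ∎

*Proof of Lemma 8.* We may assume $X=\kappa$, and we take the Cohen conditions to be the finite partial functions from $\kappa$ to $2$.

The *pattern* of an injective family $(a_s)_{s\in2^n}$ is the finite function
$$(k,s_1,\dots,s_r)\mapsto d_k(a_{s_1},\dots,a_{s_r}),$$
defined for $k\le n$ and distinct $s_i\in2^n$. A pattern $w'$ of level $n+1$ *refines* a pattern $w$ of level $n$ if
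$$w'(k,s_1e_1,\dots,s_re_r)=w(k,s_1,\dots,s_r)$$
for all arguments of $w$ and all bits $e_i$. The sequences $(w_0,\dots,w_n)$ of patterns of levels $0,\dots,n$, each refining the previous one, form a countable tree. An infinite branch proves the lemma, since the families realizing its patterns can be chosen separately on each level.

Suppose that a condition $p_0$ forces the tree to be well-founded. Extending $p_0$, we may assume that it forces all ranks in the tree to lie below a fixed countable ordinal $\delta$. Fix a surjection $\varepsilon\colon\omega\to\delta$ in the ground model.

Still in the ground model, take an elementary substructure $\mathfrak S$ of a sufficiently large $H(\theta)$ that has size $\kappa$ and includes $\kappa$. Give it constants for $\kappa$, $p_0$, $\varepsilon$ and a name for $(d_n)_n$, a bijection $h$ from its domain onto $\kappa$, and Skolem functions.

We use Morley's theorem in the following form [3, Sect. 7.2]. If a structure of size at least $\beth_{\omega_1}$, in a countable vocabulary with Skolem functions, omits a type, then some elementarily equivalent structure omits the type and contains an indiscernible sequence of distinct elements indexed by $\mathbb Q$. Applied to the type of a non-standard natural number, it gives $\mathfrak M\equiv\mathfrak S$ with standard natural numbers and such a sequence. In particular, sets that are finite in $\mathfrak M$ are finite, and its patterns are standard and definable.

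We construct patterns $w_n$, numbers $m_n$ and terms $\tau_n$ with the following property. For every family $\bar c=(c_s)_{s\in2^n}$ of indiscernibles, increasing in the lexicographic order of $s$, the structure $\mathfrak M$ satisfies:

> $\tau_n(\bar c)$ is a condition below $p_0$ forcing that $(h(c_s))_s$ has the pattern $w_n$ and that $(w_0,\dots,w_n)$ is a node of rank $\varepsilon(m_n)$.

For $n=0$, let a Skolem term choose a condition below $p_0$ that decides the pattern and the rank. By indiscernibility the decided values do not depend on $\bar c$.

For the next step, take an increasing family $(c_t)_{t\in2^{n+1}}$. Each map $e\colon2^n\to2$ selects a subfamily $\bar c^{\,e}=(c_{s\,e(s)})_{s\in2^n}$. We claim that the conditions $\tau_n(\bar c^{\,e})$ are pairwise compatible.

Listing the domain of $\tau_n(\bar c)$ in increasing order gives terms $u_1,\dots,u_k$ and bits $v_1,\dots,v_k$, independent of $\bar c$, such that
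$$\tau_n(\bar c)=\{(u_j(\bar c),v_j)\mid 1\le j\le k\}$$
and the $u_j(\bar c)$ are distinct. Suppose that $u_j(\bar c^{\,e})=u_l(\bar c^{\,e'})$. Let $\bar c^{\,*}$ be the family whose rational indices are the midpoints of the corresponding indices of $\bar c^{\,e}$ and $\bar c^{\,e'}$. The three pairs $(\bar c^{\,e},\bar c^{\,e'})$, $(\bar c^{\,e},\bar c^{\,*})$ and $(\bar c^{\,*},\bar c^{\,e'})$ have the same order type. Therefore
$$u_j(\bar c^{\,*})=u_l(\bar c^{\,e'})=u_j(\bar c^{\,e})=u_l(\bar c^{\,*}).$$
So $j=l$, and the two conditions agree at this point. This proves the claim.

The union of the conditions $\tau_n(\bar c^{\,e})$ is thus a condition. It forces that the pattern of $(h(c_t))_t$ refines $w_n$. Let $\tau_{n+1}$ choose an extension that decides this pattern as $w_{n+1}$ and the rank of $(w_0,\dots,w_{n+1})$ as $\varepsilon(m_{n+1})$. Indiscernibility again makes these values independent of the family.

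Ranks decrease along the tree, so $\varepsilon(m_{n+1})<\varepsilon(m_n)$ holds in $\mathfrak M$, and hence in $\mathfrak S$, for every $n$. This is an infinite descending sequence of ordinals, a contradiction. ∎
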